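\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\rnd}{\mathrm{round}}
\newcommand{\Trace}{\mathrm{Trace}}

\title{List Replicable Reinforcement Learning by Rounding Down}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning (RL) algorithm is \emph{strongly list replicable} if, with high probability, the sequence of policies that it executes and returns belongs to a short list determined by the environment. Zhang, Chen, Pavan, Vinodchandran, Yang and Wang proved that tabular PAC RL admits such an algorithm, with polynomial sample complexity and list size $O(|S|^3|A|H^3)$. We give a short, self-contained proof of their theorem, and improve the list size to $|S|^2|A|H+1$. Our algorithm subtracts one random shift from every estimated transition probability and rounds the result down to a grid. The whole run is then a function of one rounded table, which has few possible values. Planning and reachability testing therefore need no stability analysis. We also give a deterministic variant whose sample complexity depends only logarithmically on the failure probability.
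\end{abstract}

\section{Introduction}

Two runs of a learning algorithm see different samples and usually give different answers, which makes its results hard to replicate. \emph{List replicability}~\cite{DPVV,CMY} limits this variation. It asks that each problem instance have a list of at most $k$ answers that contains the output with high probability. The number $k$ is the \emph{list complexity}.

Zhang et al.~\cite{ZCPVYW} brought this notion to episodic RL with a finite state space $S$, a finite action space $A$ and horizon $H$. Their \emph{weak} form constrains the returned policy. Their \emph{strong} form also constrains the policy executed in every episode. Their main theorem (\cite[Theorem~1.2]{ZCPVYW}, stated formally as Theorem~6.1 there) says that some strongly list replicable algorithm with $k=O(|S|^3|A|H^3)$ finds an $\epsilon$-optimal policy with probability $1-\delta$ from $\mathrm{poly}(|S|,|A|,H,1/\epsilon,1/\delta)$ samples.

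Their proof, which is the only one we know of, stabilizes each kind of decision the agent makes. One random threshold stabilizes the choice of actions. A second stabilizes the choice of which states to discard as unreachable. Discarding a state changes the reaching probabilities at later levels, so the analysis needs structural results about a whole family of truncated MDPs. We show that all of this can be avoided by stabilizing the estimated model from which the decisions are computed.

\medskip\noindent\textbf{Theoretical Contributions.}
Our main contribution is a simpler proof of the theorem of Zhang et al., using a different algorithm and giving better bounds.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
There is a strongly $k$-list replicable algorithm with $k=|S|^2|A|H+1$ that returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses $\widetilde O(|S|^8|A|^3H^9/(\epsilon^3\delta^2))$ episodes.
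\end{theorem}

The proof consists of three elementary lemmas and a union bound, and the only theorem it quotes is Hoeffding's inequality. For comparison, the parameters of \cite[Algorithm~2]{ZCPVYW} amount to $\widetilde O(|S|^{10}|A|^3H^{17}/(\epsilon^3\delta^2))$ episodes. Since strong list replicability implies the weak form, Theorem~\ref{thm:informal} also improves the weak list complexity $O(|S|^2|A|H^2)$ of \cite[Theorem~1.1]{ZCPVYW}, with no calls to a black-box learner.

Changing the rule for the shift removes the polynomial dependence on $1/\delta$. This second result is not needed for the first, and is deferred to Appendix~\ref{app:det}.

\begin{theorem}[Informal version of Theorem~\ref{thm:det}]
There is a deterministic strongly $k$-list replicable algorithm with $k=3|S|^2|A|H+1$ that returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It uses $\mathrm{poly}(|S|,|A|,H,1/\epsilon)\cdot\log(2/\delta)$ episodes.
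\end{theorem}

\section{Related Work}

List replicability was introduced by Dixon et al.~\cite{DPVV} and by Chase, Moran and Yehudayoff~\cite{CMY}. Dixon et al.\ obtain list size $d+1$ for $d$ non-adaptive statistical queries, and note the bound $2^d$ for adaptive ones. The sample cost of estimating $d$ coin biases with a given list size is determined, up to logarithmic factors, in~\cite{CBPV}. Lists of traces were studied for bandits in~\cite{CPVWY}. The closest work is that of Zhang et al.~\cite{ZCPVYW}. We keep their model, their definitions and their exploration scheme, which proceeds level by level, plans a roll-in policy for each state, and skips states that are hard to reach.

A different requirement, $\rho$-replicability~\cite{ILPS}, asks that two runs with the same random seed agree. It has been studied for RL in~\cite{EHKS,KVYZ,HLYY}. In particular, Eaton et al.~\cite{EHKS} already round estimated transition probabilities at random and plan in the rounded model. They draw fresh randomness for each estimate and also randomize the threshold at which a state-action pair becomes known. Their analysis does not give a polynomial list.

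The rounding operation that we use is not new. Saks and Zhou~\cite{SZ} subtract a random number from all entries of a substochastic matrix and round down, so that a computation on approximations agrees with one on exact values. Goldreich~\cite{Gol} uses a common random offset to approximate $d$ averages with only $d+1$ likely outputs; see also~\cite{GL,DPVV}. Lemma~\ref{lem:round} records these known facts, and Lemma~\ref{lem:value} is a one-sided form of the simulation lemma~\cite{KS}. Our contribution is the observation that this rounding alone controls the whole trace of adaptive exploration.

In the deterministic variant, the offset of a coordinate depends on the coordinates already rounded, as in the staggered cube tilings of~\cite{VDPRV}. We bound its list size by showing that the possible models form a chain. A chain argument is also used for list replicable classification in~\cite{BHHLT}.

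\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notations.}
We write $[N]=\{0,\dots,N-1\}$ and fix $\epsilon,\delta\in(0,1)$. Throughout,
\[
D=|S|^2|A|H,\qquad \gamma=\frac{\epsilon}{2|S|H^2}.
\]

\noindent\textbf{Markov Decision Process.}
The model is that of~\cite{ZCPVYW}. An MDP $M=(S,A,P,R,H,s_0)$ has a fixed initial state $s_0$, known rewards $R_h(s,a)\in[0,1]$ for $h\in[H]$, and unknown transition probabilities $P_h(s'\mid s,a)$ for $h\in[H-1]$. A policy $\pi$ is a sequence of maps $\pi_h:S\to A$, $h\in[H]$. In one episode the agent picks a policy and sees a fresh trajectory from $s_0$, with $s_{h+1}\sim P_h(\cdot\mid s_h,\pi_h(s_h))$.

\medskip\noindent\textbf{Tables and Value Functions.}
An \emph{entry} is a tuple $e=(h,s,a,s')\in[H-1]\times S\times A\times S$, so there are at most $D$ entries. A \emph{table} $T$ assigns a nonnegative number $T(e)=T_h(s'\mid s,a)$ to each entry. Its rows need not sum to one. For a table $T$ and a policy $\pi$, let $d^\pi_T(s,0)=\mathbf 1[s=s_0]$ and
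\begin{align*}
d^\pi_T(s',h+1)&=\sum_{s\in S} d^\pi_T(s,h)\,T_h(s'\mid s,\pi_h(s)),\\
V^\pi_T&=\sum_{h\in[H]}\sum_{s\in S} d^\pi_T(s,h)\,R_h(s,\pi_h(s)).
\end{align*}
Thus $d^\pi_P(s,h)$ is the probability that $\pi$ visits $s$ at level $h$ in $M$, and $V^\pi_P$ is its expected total reward. A policy $\pi$ is \emph{$\epsilon$-optimal} if $V^\pi_P\ge\max_{\pi'}V^{\pi'}_P-\epsilon$. All terms above are nonnegative, so
\begin{equation}\label{eq:mono}
T\le T'\text{ entrywise}\quad\Longrightarrow\quad d^\pi_T\le d^\pi_{T'}\ \text{ and }\ V^\pi_T\le V^\pi_{T'}.
\end{equation}

Let $d^*_T(s,h)=\max_\pi d^\pi_T(s,h)$. For any table, backward induction finds a policy maximizing $V^\pi_T$ or $d^\pi_T(s,h)$. In the latter case it involves only the levels below $h$. We break ties by a fixed order on $A$ and call the result \emph{the} maximizer.

\medskip\noindent\textbf{List Replicability in RL.}
The \emph{trace} of a run is the sequence of policies executed in its episodes, together with the returned policy. An algorithm is \emph{strongly $(k,\delta)$-list replicable} if every $M$ has a set $\Trace(M)$ of at most $k$ traces that contains the trace of the run with probability at least $1-\delta$. The weak notion uses the returned policy in place of the trace. The list may depend on the fixed inputs $\epsilon$ and $\delta$, as the length of a trace already does in~\cite{ZCPVYW}. It may not depend on the samples or on the algorithm's randomness.

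\section{Overview of New Techniques}

\noindent\textbf{One Table Determines the Run.}
Subtract a shift $r\in(0,\gamma)$ from every entry of $P$ and round down to a nonnegative multiple of $\gamma$. As $r$ increases, each rounded entry changes at most once, so at most $D+1$ tables arise. A deterministic procedure that learns about $P$ only by looking up entries of the rounded table therefore has at most $D+1$ behaviors. It may choose its lookups adaptively, take exact maxima and compare with fixed thresholds without affecting this count.

\medskip\noindent\textbf{Rounding Down Makes the Lookups Possible.}
For most shifts, an accurate estimate of $P(e)$ rounds to the same number as $P(e)$ itself. The agent can thus look up an entry by sampling, provided it can reach the state concerned. It stores the entries looked up so far in a table $T$ that is zero elsewhere. Since $T\le P$, a policy that reaches a state with probability at least $\gamma$ according to $T$ also does so in $M$. States that cannot be reached with probability $\gamma$ according to $T$ are skipped, and each one costs at most $\gamma$ in probability mass.

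\section{Rounded Models}\label{sec:round}

For real numbers $r$ and $x$, define
\[
\rnd_r(x)=\gamma\cdot\max\Bigl\{0,\Bigl\lfloor\frac{x-r}{\gamma}\Bigr\rfloor\Bigr\}.
\]
We apply $\rnd_r$ to tables entrywise. Given $\alpha>0$, call a shift $r$ \emph{stable} if $\rnd_r(x)=\rnd_r(P(e))$ for every entry $e$ and every $x$ with $|x-P(e)|\le\alpha$. The first lemma collects the properties of rounding that we need.

\begin{lemma}\label{lem:round}
The following hold.
\begin{enumerate}
\item[(a)] For $r\in(0,\gamma)$ and $x\ge0$, we have $x-2\gamma\le\rnd_r(x)\le x$.
\item[(b)] As $r$ ranges over $(0,\gamma)$, the table $\rnd_r(P)$ takes at most $D+1$ values.
\item[(c)] A uniformly random $r\in(0,\gamma)$ is stable with probability at least $1-2\alpha D/\gamma$.
\end{enumerate}
\end{lemma}

The second lemma says that a table below $P$ is good enough for planning if it is accurate at the states that are reachable according to the table itself. Both lemmas are proved in Appendix~\ref{app:round}.

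\begin{lemma}\label{lem:value}
Let $T\le P$ be a table such that $T_h(s'\mid s,a)\ge P_h(s'\mid s,a)-3\gamma$ for every entry $(h,s,a,s')$ with $d^*_T(s,h)\ge\gamma$. Then the maximizer of $V^\pi_T$ is $\epsilon$-optimal.
\end{lemma}

\section{Strongly $k$-list Replicable RL Algorithm}\label{sec:main}

Algorithm~\ref{alg:main} fills in a table $T$ one level at a time, with all loops running in a fixed order. We say that it \emph{explores} $(s,h)$ if the test in Line~\ref{line:test} succeeds, and we call one execution of Line~\ref{line:batch} a \emph{batch}. The tests and roll-in policies at level $h$ read only the levels of $T$ below $h$, which no longer change. Evaluating them on the final table therefore gives the same results.

\begin{algorithm}[ht]
\caption{Strongly List Replicable RL by Rounding Down}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} accuracy $\epsilon$, failure probability $\delta$
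\STATE Set $\alpha=\delta\gamma/(4D)$ and $W=\lceil\ln(4D/\delta)/(\gamma\alpha^2)\rceil$
\STATE Draw $r$ uniformly from $(0,\gamma)$, and set every entry of $T$ to $0$
\FOR{$h=0,\dots,H-2$ and, for each $h$, every $s\in S$}
  \IF{$d^*_T(s,h)\ge\gamma$}\label{line:test}
    \FOR{$a\in A$}
      \STATE Let $\pi^{s,h,a}$ follow the maximizer of $d^\pi_T(s,h)$ below level $h$, and play $a$ from level $h$ on
      \STATE Execute $\pi^{s,h,a}$ for $W$ episodes. Among those with $s_h=s$, let $\hat P_h(s'\mid s,a)$ be the fraction with $s_{h+1}=s'$ (or $0$ if no episode has $s_h=s$)\label{line:batch}
      \STATE For each $s'\in S$ in turn, set $T_h(s'\mid s,a)\gets\rnd_r\bigl(\hat P_h(s'\mid s,a)\bigr)$\label{line:write}
    \ENDFOR
  \ENDIF
\ENDFOR
\STATE \textbf{return} the maximizer of $V^\pi_T$
\end{algorithmic}
\end{algorithm}

The following theorem is proved in Appendix~\ref{app:main}.

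\begin{theorem}\label{thm:main}
For every MDP $M$ there is a set $\Trace(M)$ of at most $|S|^2|A|H+1$ traces, each returning an $\epsilon$-optimal policy, such that the trace of Algorithm~\ref{alg:main} lies in $\Trace(M)$ with probability at least $1-\delta$. The algorithm always uses
\[
O\Bigl(\frac{|S|^8|A|^3H^9}{\epsilon^3\delta^2}\,\log\frac{4D}{\delta}\Bigr)
\]
episodes and $\mathrm{poly}(|S|,|A|,H,1/\epsilon,1/\delta)$ arithmetic operations.
\end{theorem}

\section{Conclusion}

Rounding the model down with one shared shift suffices for strong list replicability in tabular RL. For small $\epsilon$ and $\delta$, and $H$ large compared with $\log_{|A|}|S|$, Zhang et al.\ give a lower bound of $\Omega(|S||A|H)$ on the list complexity \cite[Theorem~1.3]{ZCPVYW}. Our upper bound exceeds this by a factor of order $|S|$, because we round each of the $|S|$ entries in a row. We do not know whether a strongly list replicable algorithm with polynomial sample complexity can avoid this factor.

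\appendix

\section{Missing Proofs in Section~\ref{sec:round}}\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
(a) The number $\gamma\lfloor(x-r)/\gamma\rfloor$ lies in $(x-r-\gamma,\,x-r]\subseteq[x-2\gamma,x]$. Since $x\ge0$, its maximum with $0$ also lies in $[x-2\gamma,x]$.

(b) For a fixed entry $e$, the value $\rnd_r(P(e))$ depends only on whether $r\le(P(e)\bmod\gamma)$. These at most $D$ cut points split $(0,\gamma)$ into at most $D+1$ intervals, and $\rnd_r(P)$ is constant on each.

(c) If stability fails at $e$, then $P(e)-r$ is within $\alpha$ of a multiple of $\gamma$. This has probability at most $2\alpha/\gamma$, because $P(e)-r$ is uniform modulo $\gamma$. Take a union bound over $e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Let $\pi$ be an optimal policy of $M$, and let $m_h=\sum_s d^\pi_T(s,h)$. Then $m_0=1$, and $m_h\le1$ by~\eqref{eq:mono}. For $h\in[H-1]$,
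\[
m_h-m_{h+1}=\sum_s d^\pi_T(s,h)\Bigl(1-\sum_{s'}T_h(s'\mid s,\pi_h(s))\Bigr)\le 4|S|\gamma .
\]
Indeed, the states with $d^*_T(s,h)<\gamma$ contribute at most $|S|\gamma$ in total. For every other state the bracket is at most $3|S|\gamma$, and the weights $d^\pi_T(s,h)$ sum to at most $1$. Hence $1-m_h\le4|S|\gamma h$. Since $d^\pi_T\le d^\pi_P$ and rewards lie in $[0,1]$,
\[
V^\pi_P-V^\pi_T\le\sum_{h\in[H]}\sum_s\bigl(d^\pi_P(s,h)-d^\pi_T(s,h)\bigr)=\sum_{h\in[H]}(1-m_h)\le2|S|H^2\gamma=\epsilon .
\]
By~\eqref{eq:mono}, the maximizer $\hat\pi$ for $T$ satisfies $V^{\hat\pi}_P\ge V^{\hat\pi}_T\ge V^\pi_T\ge V^\pi_P-\epsilon$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:main}}\label{app:main}

We use Hoeffding's inequality~\cite{Hoe}: the average of $N$ independent $[0,1]$-valued random variables differs from its expectation by more than $\alpha$ with probability at most $2\exp(-2\alpha^2N)$.

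\begin{lemma}\label{lem:sample}
Let $0<\alpha\le1/2$ and $W\ge\ln(4D/\delta)/(\gamma\alpha^2)$. Condition on any history at the end of which a batch starts and $T\le P$. With probability at least $1-|S|\delta/(2D)$, all $|S|$ estimates of this batch are within $\alpha$ of their true values.
\end{lemma}

\begin{proof}
Let the batch belong to $(h,s,a)$. By~\eqref{eq:mono} and Line~\ref{line:test}, its policy visits $s$ at level $h$ with probability $q\ge d^*_T(s,h)\ge\gamma$. The number $N$ of episodes that do so is binomial with parameters $W$ and $q$. Given which episodes these are, their next states are independent draws from $P_h(\cdot\mid s,a)$. A fixed estimate therefore errs by more than $\alpha$ with conditional probability at most $2\exp(-2\alpha^2N)$, a bound that is trivially true when $N=0$. Using $1-\exp(-x)\ge x/2$ on $[0,1]$,
\[
\mathbb E\bigl[2\exp(-2\alpha^2N)\bigr]=2\bigl(1-q(1-\exp(-2\alpha^2))\bigr)^W\le2\exp(-\gamma\alpha^2W)\le\frac{\delta}{2D}.
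\]
Take a union bound over $s'\in S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the \emph{ideal run} with shift $r$ by replacing $\hat P$ with $P$ in Line~\ref{line:write}. Let $\Trace(M)$ be the set of traces of the ideal runs with $r\in(0,\gamma)$.

\emph{List size.} An ideal run ignores its samples, and it depends on $P$ and $r$ only through the table $\rnd_r(P)$. By Lemma~\ref{lem:round}(b), $|\Trace(M)|\le D+1$.

\emph{Near-optimality.} By Lemma~\ref{lem:round}(a), an ideal run has $T\le P$ at all times. Its final table is within $2\gamma$ of $P$ at the entries of every explored pair, and the explored pairs are the $(s,h)\in S\times[H-1]$ with $d^*_T(s,h)\ge\gamma$. By Lemma~\ref{lem:value}, the returned policy is $\epsilon$-optimal.

\emph{Agreement with the ideal run.} By Lemma~\ref{lem:round}(c), $r$ is stable except with probability $2\alpha D/\gamma=\delta/2$. Fix a stable $r$. Suppose that up to the start of some batch, the actual run has written the same values as the ideal run. Then the two runs execute the same policy in this batch, and $T\le P$. By Lemma~\ref{lem:sample} and stability, they again write the same values, except with probability $|S|\delta/(2D)$. There are at most $|S||A|H=D/|S|$ batches, so the probability that a first disagreement ever occurs is at most $\delta/2$. Altogether, the actual trace equals the ideal one with probability at least $1-\delta$.

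\emph{Cost.} There are at most $|S||A|HW$ episodes, and $W=\lceil16D^2\ln(4D/\delta)/(\delta^2\gamma^3)\rceil$. Substituting $D$ and $\gamma$ gives the stated bound. Apart from counting and rounding, the algorithm performs only $O(|S||A|H)$ backward inductions.
\end{proof}

\section{A Deterministic Strongly $k$-list Replicable RL Algorithm}\label{app:det}

Let $\lambda=\gamma/(2|S||A|H)$. We make two changes to Algorithm~\ref{alg:main}. First, we set $\alpha=\lambda\gamma/2$, keeping the formula for $W$. Second, we draw no random shift. Just before each entry is written in Line~\ref{line:write}, we compute
\[
r=\gamma-\lambda\sum_e T(e)
\]
from the current table. A run that has once written a larger value than another run then uses smaller shifts ever after, by a margin that outweighs the sampling error.

\begin{theorem}\label{thm:det}
For every MDP $M$ there is a set of at most $3|S|^2|A|H+1$ traces, each returning an $\epsilon$-optimal policy, that contains the trace of the modified algorithm with probability at least $1-\delta$. The algorithm always uses $O\bigl(|S|^8|A|^3H^{13}\epsilon^{-5}\log(4D/\delta)\bigr)$ episodes.
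\end{theorem}

Call a run \emph{accurate} if every estimate that it computes is within $\alpha$ of the true value.

\begin{lemma}\label{lem:chain}
The final tables $T$ and $T'$ of any two accurate runs satisfy $T\le T'$ or $T'\le T$.
\end{lemma}

\begin{proof}
List all entries, including the skipped ones, in the order of the loops. Suppose that the tables first differ at $e_0$, say with $T(e_0)<T'(e_0)$. Both values are multiples of $\gamma$, so they differ by at least $\gamma$. We show by induction that $T(e)\le T'(e)$ for every later entry $e=(h,s,a,s')$.

If the first run does not explore $(s,h)$, then $T(e)=0$ and we are done. Otherwise the second run explores it too, by~\eqref{eq:mono} applied to the levels below $h$. The sum of the entries before $e$ is larger in $T'$ than in $T$ by at least $\gamma$. The shifts used at $e$ therefore satisfy $r'\le r-\lambda\gamma=r-2\alpha$. By accuracy, the estimates satisfy $\hat P'(e)\ge\hat P(e)-2\alpha$. Thus $\hat P'(e)-r'\ge\hat P(e)-r$, which gives $T'(e)\ge T(e)$.
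\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
While $T\le P$, the entries of $T$ sum to at most $|S||A|H$, so $r\in[\gamma/2,\gamma]$. Since $\alpha\le\gamma/2$, an estimate within $\alpha$ of $P(e)$ then produces a value with
\begin{equation}\label{eq:range}
P(e)-3\gamma<T(e)\le P(e).
\end{equation}
By induction, $T\le P$ holds as long as all estimates so far are within $\alpha$ of their true values. Lemma~\ref{lem:sample} and a union bound over the first inaccurate batch show that the run is accurate with probability at least $1-\delta/2$. By~\eqref{eq:range} and Lemma~\ref{lem:value}, every accurate run returns an $\epsilon$-optimal policy.

Take as the list the traces of all accurate runs. As noted in Section~\ref{sec:main}, all tests and policies can be recomputed from the final table, so it suffices to count final tables. Each entry has at most four possible values, namely $0$ and the three multiples of $\gamma$ allowed by~\eqref{eq:range}. By Lemma~\ref{lem:chain} the tables form a chain. Each step up the chain increases some entry, and each entry can increase at most three times, so there are at most $3D+1$ tables.

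Finally, there are at most $|S||A|HW$ episodes, where now $W=\lceil16(|S||A|H)^2\ln(4D/\delta)/\gamma^5\rceil$. Substituting $\gamma$ gives the stated bound.
\end{proof}

\end{document}
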